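# The Rigidity of Quantile Regression among Residual-Based Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many high-breakdown regression estimators, including the least trimmed quantile regression, minimize a function of the distribution of the residuals. Suppose that such a function gives a Fisher-consistent slope for the conditional $\tau$th quantile in simple regressions whose error distribution depends arbitrarily weakly on the regressor. It is proved, with no regularity condition on the function, that its slope then equals the Koenker–Bassett slope at every distribution with bounded regressors, a finite mean and a bounded, positive, continuous conditional density. Its breakdown point is therefore zero. Least squares and expectile regression are characterized in the same way. A second theorem shows that the price of robustness is a gross bias. It concerns functions that do not increase when the residuals are contracted and that have a positive breakdown point at one compactly supported distribution with a bounded conditional density. For each of them there are outlier-free models in which every line with the fitted slope passes above or below the whole response distribution, at all but an arbitrarily small part of the design.

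*Key words:* Quantile regression, Least trimmed quantile regression, Breakdown point, Fisher consistency, Heteroscedasticity

## 1. Introduction

We study the linear model

$$y=a^0+x^Tb^0+e, \tag{1}$$

with a response $y$, regressors $x\in\mathbb R^p$, an intercept $a^0$ and a slope $b^0$. The error $e$ is called heteroscedastic if its conditional distribution depends on $x$ in any way, whether through its scale or its shape. For $0<\tau<1$ and $q\in\{1,2\}$, put

$$\rho(r)=|r|^q\left[\tau 1_{\{r\ge0\}}+(1-\tau)1_{\{r<0\}}\right].$$

Minimizing $E\rho(y-a-x^Tb)$ gives the quantile regression (QR) of Koenker and Bassett (1978) if $q=1$. If $q=2$, it gives the expectile regression of Newey and Powell (1987), which is least squares for $\tau=1/2$. These methods recover $b^0$ whenever the conditional $\tau$th quantile, or expectile, of $e$ is zero. They do not withstand bad leverage points (see He et al., 1990, for QR).

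A standard remedy is to minimize a more resistant summary of the residuals. Examples are the least median and least trimmed squares (Rousseeuw, 1984), S-estimators (Rousseeuw and Yohai, 1984), $\tau$-estimators (Yohai and Zamar, 1988) and generalized S-estimators (Croux et al., 1994). Neykov et al. (2012) brought this idea to quantiles with the least trimmed quantile regression (LTQR). It avoids the nested optimization used by Rousseeuw and Hubert (1999) and Adrover et al. (2004), and its breakdown point can approach $1/2$ for every $\tau$. The intercept is lost, but the slope is consistent for unimodal errors independent of $x$. Han et al. (2026) similarly combine a robust slope with a corrected intercept under identically distributed errors.

With such errors, however, all regression quantiles have the same slope. The slopes of QR carry extra information only under heteroscedasticity, which is also the setting of the main simulation study of Neykov et al. (2012). This raises the question whether trimming, or any other way of summarizing the residuals, can make these slopes robust and keep them consistent.

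Earlier work treats particular criteria or additive ones. Carroll and Welsh (1988) explained why asymmetric errors need not bias robust slopes. Tasche (2001) proved that least quantile regression is unbiased for heteroscedastic symmetric unimodal errors, and gave a counterexample without unimodality. The loss functions consistent for means and quantiles were described by Savage (1971), Thomson (1979) and Gneiting (2011), and the corresponding M-estimators by Komunjer (2005) and Dimitriadis et al. (2024). These characterizations assume that the objective is an expected loss, which trimmed sums and robust scales are not. For regression with general measures of error, Grechuk et al. (2026) remark that tracking of the conditional statistic holds in general only for errors of expectation type. I know of no characterization that covers all functions of the residual distribution.

This paper gives one. If such a function yields the right slope in weakly heteroscedastic simple regressions, then it ranks fits as the expected loss does, for bounded regressors and regular conditional densities. No continuity, monotonicity or additivity is assumed, and nothing is asked of the intercept. Every estimator of this form with a positive breakdown point therefore fails to be Fisher-consistent. Under a monotonicity condition shared by the criteria listed above, the failure is shown to be gross. It also cannot be avoided by aiming at another monotone location parameter, such as a trimmed mean.

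Section 2 introduces residual criteria. The characterization and its sample version are stated in Section 3, and the result on bias in Section 4. Section 5 applies them to LTQR and marks their limits. Conclusions follow in Section 6, and all proofs are collected at the end.

## 2. Residual criteria

A *residual criterion* is any function $S$ from the probability distributions on $\mathbb R$ to $[-\infty,\infty]$ that is invariant under translations. We write $S(u)$ for its value at the distribution of a random variable $u$. An objective $S_0$ that also determines an intercept is included through $S(u)=\inf_aS_0(u-a)$. If $(x,y)$ has distribution $P$, the slope functional is the set

$$b_S(P)=\arg\min_b S(y-x^Tb).$$

The classical criterion is

$$Q(u)=\min_a E\rho(u-a).$$

The minimizing $a$, the $\tau$th quantile or expectile of $u$, is denoted by $T_\rho(u)$. The LTQR criterion that retains a fraction $\lambda\in(0,1)$ of the data is

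$$S_\lambda(u)=\inf_a\int_0^\lambda G_a^{-1}(s)\,ds, \tag{2}$$

where $G_a$ is the distribution function of $\rho(u-a)$ with $q=1$. The estimators listed in the second paragraph of Section 1 also minimize residual criteria. So does any version whose trimming fraction is computed from the residuals being evaluated.

The functional $b_S$ has a *positive breakdown point* at $P_0$ if there are $\epsilon\in(0,1)$ and $B<\infty$ such that, for every distribution $H$,

$$\emptyset\ne b_S\big((1-\epsilon)P_0+\epsilon H\big)\subset\{b:\|b\|\le B\}. \tag{3}$$

Otherwise its breakdown point at $P_0$ is zero.

## 3. Fisher-consistent residual criteria

Fix $\tau$ and $q$. Let $\mathcal P$ be the class of distributions of $(x,y)$, in all dimensions $p$, that satisfy the following conditions.

**Assumption D.** The vector $x$ is bounded and is not concentrated on an affine hyperplane.

**Assumption F.** $E|y|^q<\infty$, and $y$ has a conditional density $f(t\mid x)$ that is positive, continuous in $t$ and bounded by a constant.

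Members of $\mathcal P$ need not follow a linear model, so they include contaminated distributions. On $\mathcal P$, the classical slope $b_Q(P)$ is a single point.

Consistency will be required only on a small subclass. For $0<\eta<1/2$, let $\mathcal M_\eta$ consist of the distributions in $\mathcal P$ with $p=1$ that follow model (1) and satisfy:

- **(M1)** $x$ is uniform on $[0,1]$, or $x\in\{0,1\}$ with $|P(x=1)-1/2|\le\eta$;
- **(M2)** $T_\rho(e\mid x)=0$ almost surely;
- **(M3)** almost surely, the conditional distribution of $e$ given $x$ is within total variation distance $\eta$ of the marginal distribution of $e$.

These models have no leverage points and are almost homoscedastic.

**Theorem 1.** *Let $S$ be any residual criterion and let $0<\eta<1/2$. The following statements are equivalent.*

*(a) $b_S(P)=\{b^0\}$ for every $P\in\mathcal M_\eta$.*

*(b) For every $P\in\mathcal P$ and all bounded measurable functions $g,g'$,*

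$$Q(y-g(x))<Q(y-g'(x))\quad\Longrightarrow\quad S(y-g(x))<S(y-g'(x)).$$

*(c) $b_S(P)=b_Q(P)$ for every $P\in\mathcal P$.*

On $\mathcal P$, therefore, QR is the only residual-based estimator of quantile slopes that tolerates heteroscedasticity. Least squares has the same status for the conditional mean. Statement (b) allows nonlinear fits, so it also restricts the residual summaries that can be used to compare predictors.

**Corollary 1.** *If (a) holds for some $\eta$, the breakdown point of $b_S$ is zero at every $P_0\in\mathcal P$.*

The theorem rests on the following decomposition, which does not involve $S$.

**Proposition 1.** *Let $P\in\mathcal P$ and $0<\eta<1/2$. Let $g,g'$ be bounded measurable functions with $Q(y-g(x))<Q(y-g'(x))$. Then there are bounded random variables $v_0=-g(x),v_1,\dots,v_N=-g'(x)$ and $\xi_0,\dots,\xi_{N-1}$, and constants $a_j$ and $h_j\neq0$, such that*

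$$v_{j+1}=v_j+a_j+h_j\xi_j$$

*and the distribution of $(\xi_j,\,y+v_j)$ belongs to $\mathcal M_\eta$ with true slope zero. All these variables are functions of $x$ and of finitely many random numbers independent of $(x,y)$. If $g-g'$ takes finitely many values, every $\xi_j$ can be chosen binary.*

In words, the passage from a better fit to a worse one can be cut into finitely many steps. Each step replaces the true slope by a wrong one in some almost homoscedastic model. A consistent criterion must increase at every step, and hence along the whole chain. Recovering an ordering from an accessibility relation in this way is familiar from the axiomatic theory of entropy (Lieb and Yngvason, 1999).

The decomposition is an exact identity between random variables. It therefore also applies to sample objectives that change with the sample size $n$ and have no limit. For an independent sample from $P$, write $r(g)$ for the vector of residuals $y_i-g(x_i)$, $i=1,\dots,n$, and write $r(b)$ when $g(x)=x^Tb$.

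**Theorem 2.** *Let $S_n:\mathbb R^n\to[-\infty,\infty]$ be measurable and invariant under adding a constant to all coordinates. Suppose that, for some $\eta\in(0,1/2)$,*

$$\Pr\{S_n(r(b^0))<S_n(r(b))\}\to1\quad\text{for every }P\in\mathcal M_\eta\text{ and every }b\ne b^0. \tag{4}$$

*Then, for every $P\in\mathcal P$ and all bounded measurable $g,g'$ with $Q(y-g(x))<Q(y-g'(x))$,*

$$\Pr\{S_n(r(g))<S_n(r(g'))\}\to1.$$

Condition (4) says that the estimator is consistent whenever it chooses from a finite set of slopes containing the true one. The conclusion says that it then prefers the classical slope to any given competitor, even when outliers have carried the classical slope far away.

## 4. The bias of robust residual criteria

Theorem 1 leaves two possible defences of a robust criterion. Its bias might be negligible, or it might be estimating some other conditional location parameter. We now exclude both for a wide class of criteria.

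Call $S$ *monotone* if $S(\varphi(u))\le S(u)$ for every nondecreasing $\varphi$ with Lipschitz constant at most one. This is monotonicity in the spread ordering of Bickel and Lehmann (1979), and it is close to the residual admissibility of Yohai and Zamar (1993). The variable $\varphi(u)-\varphi(a)$ lies between $0$ and $u-a$. Hence every criterion obtained by minimizing over $a$ an increasing functional of the distribution of $\rho(u-a)$ is monotone. The same holds for increasing functionals of the absolute pairwise differences. This covers (2) and the other criteria mentioned in Section 2 with a fixed trimming fraction.

A *location parameter* is a real function $T$ of compactly supported distributions with three properties:

- $T(a+su)=a+sT(u)$ for $s>0$;
- $T$ is nondecreasing in the stochastic order;
- for some $\nu\in(0,1)$,

$$T(\nu\delta_0+(1-\nu)\delta_1)>0>T(\nu\delta_0+(1-\nu)\delta_{-1}). \tag{5}$$

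The first two properties follow Bickel and Lehmann (1975), and (5) rules out the endpoints of the support. Quantiles, expectiles, the mean, trimmed means and the expected shortfall all qualify.

A *grouped model for $T$* is a finite mixture $\sum_j\pi_j\,\delta_{x_j}\otimes F_j$ in which each $F_j$ has compact support and a bounded density, and $T(F_j)=x_j$. The design points $x_j$ need not be distinct. Every group thus follows the line $y=x$, and there is no contamination.

**Theorem 3.** *Let $S$ be a monotone residual criterion. Suppose that $b_S$ has a positive breakdown point at some $P_0$ with $p=1$, compact support and a bounded conditional density. Then, for every location parameter $T$ and every $\eta>0$, there is a grouped model for $T$ such that:*

*(i) $S(y)<S(y-bx)$ for all $b\in[1/2,3/2]$;*

*(ii) for every $b\notin[1/2,3/2]$ and every $a$, the groups with $0<F_j(a+bx_j)<1$ have total weight at most $\eta$.*

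*If $T$ is the $\tau$th quantile, every $F_j$ can be chosen to have a unique $\tau$th quantile.*

By (i), the criterion prefers a horizontal line to every slope near the true value 1. By (ii), any slope that it does select has conditional coverage $0$ or $1$ on a fraction $1-\eta$ of the design. No correction of the intercept helps. The conclusion is the same however small the positive breakdown point is. Unlike the models in $\mathcal M_\eta$, those of Theorem 3 are strongly heteroscedastic and may have designs on two very different scales.

## 5. Examples

### 5.1. Least trimmed quantile regression

Let $q=1$ and $\lambda\in(0,1)$. Choose $\epsilon<\min\{\lambda,1-\lambda\}$ and an integer $k>1/\lambda$. With probability $1-\epsilon$, let $x$ be uniform on $\{1,\dots,k\}$ and $y\sim\mathcal N(0,1)$. With probability $\epsilon$, let $x=L$ and $y\sim\mathcal N(L^2,1)$.

As $L\to\infty$, $S_\lambda(y)$ stays bounded, because $1-\epsilon>\lambda$. The residual $y-Lx$ forms $k+1$ clusters a distance $L$ apart, each of mass less than $\lambda$, so $S_\lambda(y-Lx)\to\infty$. On the other hand, $Q(y-Lx)=O(L)$ while $Q(y)$ is of order $L^2$.

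For large $L$, Proposition 1 gives a chain from $y-Lx$ to $y$, and $S_\lambda$ must decrease at one of its steps. Hence, for every $\tau$, $\lambda$ and $\eta$, LTQR prefers a wrong slope to the true one in a two-sample problem from $\mathcal M_\eta$ whose errors are finite mixtures of normals with unit variance.

Theorem 3 applies as well. Take $P_0$ uniform on the unit square and the same $\epsilon$. Under every contamination, $S_\lambda(y)\le1$. The uncontaminated residuals have density at most $1/|b|$, so $S_\lambda(y-bx)\to\infty$ as $|b|\to\infty$, uniformly in $H$. Since $S_\lambda(y-bx)$ is continuous in $b$, (3) holds. Trimming even one percent of the data therefore produces the behaviour described in (i) and (ii).

### 5.2. Limits of the results

Assumption D cannot simply be dropped from Theorem 1(c). For $q=1$ and integrable $u$, let

$$S(u)=\frac{Q(u)}{1+Q(u)}+1_{\{Eu^2=\infty\}}.$$

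Bounded shifts do not change the indicator, so (a) holds. But if $x$ is integrable with infinite variance and $y$ has finite variance, then $b_S(P)=\{0\}$, whatever the QR slope is.

The theorems concern criteria that see the data only through the residuals of the fit being evaluated. They do not cover weighting by leverage, or two-stage methods such as MM-estimators whose objective depends on a preliminary fit. Nor do they cover the estimators of Rousseeuw and Hubert (1999) and Adrover et al. (2004), which compare each fit with rival fits. Consistency for independent or for symmetric unimodal errors is not contradicted either.

## 6. Summary and conclusions

A function of the residual distribution that is Fisher-consistent for quantile slopes under arbitrarily weak heteroscedasticity reproduces the Koenker–Bassett slope under Assumptions D and F. It therefore has breakdown point zero. The same is true for least squares and expectile regression. For monotone criteria that are robust at one compactly supported distribution with a bounded conditional density, the worst-case bias on clean data is gross.

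The nested optimization or the leverage weights in existing robust regression quantiles thus serve a purpose. A robust and consistent method must use more than the distribution of each candidate's own residuals. Whether the same rigidity holds when only the scale of the errors may depend on $x$ remains open.

## Proofs

We first prove Proposition 1. Fix $P\in\mathcal P$ and $\eta$. Let $\psi$ be the right derivative of $\rho$ and put $m(x,s)=E[\psi(y+s)\mid x]$. Its derivative in $s$ is

$$m'(x,s)=\begin{cases}f(-s\mid x),&q=1,\\ 2\tau P(y+s\ge0\mid x)+2(1-\tau)P(y+s<0\mid x),&q=2.\end{cases}$$

In both cases $m'$ is continuous in $s$, $0<m'\le K$ for a constant $K$, and $E|m(x,0)|<\infty$.

Take an infinite sequence of independent uniform variables on $(0,1)$, independent of $(x,y)$. Let $\mathcal V$ be the space of bounded measurable functions of $x$ and finitely many of these variables, with the essential supremum norm $\|\cdot\|$. A uniform variable is *new* if the variables at hand do not depend on it.

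For $v,z\in\mathcal V$, let $c(v)=-T_\rho(y+v)$, which is the unique root of $Em(x,v+c)=0$. Define

$$M(v)=m(x,v+c(v)),\qquad W(v,z)=E[zM(v)],\qquad \bar Q(v)=Q(y+v).$$

Then $EM(v)=0$. Monotonicity of $m$ gives

$$|c(v)-c(v')|\le\|v-v'\|,\qquad \|M(v)-M(v')\|\le2K\|v-v'\|. \tag{6}$$

The function $s\mapsto E[\rho(y+s)\mid x]$ is strictly convex with derivative $m$. Its tangent inequality, and a Taylor expansion with the intercept held at $c(v)$, give

$$W(v,z)\le\bar Q(v+z)-\bar Q(v)\le W(v,z)+K\|z\|^2/2. \tag{7}$$

The first inequality is strict unless $z$ is constant. It follows that $W(v+tz,z)$ is nondecreasing in $t$.

Suppose that no nontrivial linear combination of $z_1,\dots,z_l\in\mathcal V$ is constant. By (6) and (7), $s\mapsto\bar Q(v+\sum s_iz_i)$ is continuously differentiable and strictly convex. It tends to infinity with $\|s\|$, because $\rho(r)\ge\min\{\tau,1-\tau\}(|r|-1)$ and $\min_aE|\sum s_iz_i-a|$ is a norm in $s$. In particular, $b_Q(P)$ is a single point.

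Call $v\to v'$ a *link* if $v'=v+a+h\xi$ with $h\neq0$ and $\xi\in\mathcal V$, where:

- **(L1)** the distribution of $\xi$ is as in (M1);
- **(L2)** $E[M(v)\mid\xi]=0$;
- **(L3)** the conditional distribution of $y+v$ given $\xi$ is almost surely within total variation distance $\eta$ of its marginal distribution.

The conditional density of $y+v$ given $\xi$ is $E[f(t-v\mid x)\mid\xi]$, which is positive, continuous and bounded. So $(\xi,y+v)$ has a distribution in $\mathcal M_\eta$ with true slope zero. Write $v\rightsquigarrow v'$ if a finite chain of links leads from $v$ to $v'$.

The following bound will verify (L3). Let $\omega_x(d)$ be the largest total variation distance between $f(\cdot\mid x)$ and its translates by at most $d$. Put $\omega(d)=E\omega_x(d)$. By continuity of translation in $L^1$ and dominated convergence, $\omega(d)\to0$ as $d\to0$. Suppose that $w\in\mathcal V$, that $\|v-w\|\le d$, and that the conditional distribution of $(x,w)$ given $\xi$ is within $\gamma$ of its marginal. Then the distance in (L3) is at most

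$$2\omega(d)+2\gamma. \tag{8}$$

Indeed, replacing $v$ by $w$ given $\xi$ costs at most $E[\omega_x(d)\mid\xi]\le\omega(d)+\gamma$. Removing the conditioning costs at most $\gamma$, and restoring $v$ costs at most $\omega(d)$.

**Lemma 1.** *Let $v,z\in\mathcal V$ with $W(v,z)>0$, and let $z$ take values in $h_0\mathbb Z$ for some $h_0>0$. Then $v\rightsquigarrow v+z$ through binary links.*

*Proof:* For $t\in[0,1]$, put

$$u_t=v+tz,\qquad w(t)=W(u_t,z),\qquad \kappa(t)=Em'(x,u_t+c(u_t)).$$

Both $w$ and $\kappa$ are continuous and positive. Let $\alpha_0=(1-\eta)/2$ and $I=[\alpha_0-\eta/4,\,\alpha_0+\eta/4]\subset(0,1/2)$. Let $h=h_0/l$ with an integer $l\to\infty$. All $O$ and $o$ terms below are uniform in the step $j$ and in $\alpha\in I$.

*The path.* Choose $0=t_0<t_1<\dots=1$ so as to divide $\int_0^1w/\kappa$ into $\lceil h^{-2}\{\alpha_0(1-\alpha_0)\}^{-1}\int_0^1w/\kappa\rceil$ equal parts. Then $\delta_j=t_{j+1}-t_j=O(h^2)$ and

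$$\delta_jw(t_j)=h^2\kappa(t_j)\{\alpha_0(1-\alpha_0)+o(1)\}. \tag{9}$$

With a new uniform variable $U$, put $v_j=v+h\lfloor t_jz/h+U\rfloor$. This sequence starts at $v$ and ends exactly at $v+z$, and $\|v_j-u_{t_j}\|\le h$. It suffices to go from $v_j$ to $v_{j+1}$ by two links.

Fix $j$. Write $M=M(v_j)$, $\kappa=\kappa(t_j)$, $\mathcal H=\sigma(x,v,z)$ and $\Delta=(v_{j+1}-v_j)/h$. For small $h$, $\Delta\in\{0,\operatorname{sign}z\}$. Since $E\lfloor s+U\rfloor=s$ for every real $s$,

$$E[\Delta\mid\mathcal H]=\delta_jz/h,\qquad E[\,|\Delta|\mid\mathcal H]=\delta_j|z|/h=O(h).$$

By (6), $M$ is within $2Kh$ of the $\mathcal H$-measurable variable $M(u_{t_j})$. Together with (9), this gives

$$E[\Delta M]=h\kappa\,\alpha_0(1-\alpha_0)+o(h),\qquad E|\Delta M|=O(h),\qquad E[zM]=w(t_j)+O(h). \tag{10}$$

Let $U'$ be another new uniform variable. For parameters $\alpha\in I$ and $\theta$, define

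$$\xi=1_{\{\Delta=1\}}+1_{\{\Delta=0\}}1_{\{U'\le\alpha+\theta z\}},\qquad \xi'=1+\Delta-\xi.$$

Both variables are binary. With $v^*=v_j+h\xi$, we have $v_{j+1}=v^*-h+h\xi'$.

*The first link.* As long as $\alpha+\theta z\in[0,1]$,

$$E[\xi M]=E[1_{\{\Delta=1\}}M]+\alpha E[1_{\{\Delta=0\}}M]+\theta E[z1_{\{\Delta=0\}}M].$$

By (10) and $EM=0$, the first two terms are $O(h)$ and the coefficient of $\theta$ is $w(t_j)+O(h)$. So there is a $\theta=\theta(\alpha)=O(h)$, affine in $\alpha$, for which $E[\xi M]=0$. It is admissible for small $h$. As $\xi$ is binary and $EM=0$, this is (L2) for $v_j\to v^*$. With this choice,

$$E[\xi\mid\mathcal H]=\alpha+O(h),\qquad E[\xi'\mid\mathcal H]=1-\alpha+O(h). \tag{11}$$

*The second link.* Put $M^*=M(v^*)$ and $d=c(v^*)-c(v_j)$, so that $|d|\le h$. Let $\mu=m'(x,u_{t_j}+c(u_{t_j}))$. It is $\mathcal H$-measurable, and $E\mu=\kappa$. By the mean value theorem,

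$$M^*=M+(h\xi+d)(\mu+R).$$

Here $|R|$ is at most the modulus of continuity of $m'(x,\cdot)$ at distance $4h$ on a fixed compact interval. Hence $E|R|=o(1)$ by dominated convergence.

Taking expectations and using (11) gives $0=(h\alpha+d)\kappa+o(h)$, so $d=-h\alpha+o(h)$. Therefore

$$E[\xi M^*]=(h+d)E[\xi(\mu+R)]=h\kappa\,\alpha(1-\alpha)+o(h).$$

Also $E[\Delta M^*]=E[\Delta M]+O(h^2)$. Since $EM^*=0$, (10) yields

$$E[\xi'M^*]=E[\Delta M^*]-E[\xi M^*]=h\kappa\{\alpha_0(1-\alpha_0)-\alpha(1-\alpha)\}+o(h).$$

For small $h$, this is positive at the left end of $I$ and negative at the right end. It is also continuous in $\alpha$. Indeed, $P(\xi=1\mid\mathcal H,U)$ is continuous in $\alpha$, hence so is the root $c(v^*)$ of a strictly increasing equation, and dominated convergence applies. Some $\alpha\in I$ therefore gives $E[\xi'M^*]=0$, which is (L2) for $v^*\to v_{j+1}$.

Finally, (11) gives (L1) for both links when $h$ is small. By (11) and Bayes' formula, conditioning on $\xi$ or on $\xi'$ changes the distribution of $(x,u_{t_j})$ by $O(h)$ in total variation. Both $v_j$ and $v^*$ are within $2h$ of $u_{t_j}$, so (8) gives (L3). □

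**Lemma 2.** *If $v,z\in\mathcal V$ and $W(v,z)>0$, then $v\rightsquigarrow v+z$. If $z$ takes finitely many values, binary links suffice.*

*Proof:* We have $W(v+tz,z)\ge W(v,z)$ for $t\in[0,1]$. By (6), there is thus a $\gamma>0$ such that

$$W(v',z')>0\quad\text{whenever }\|z'-z\|\le\gamma\text{ and }\|v'-v-tz\|\le\gamma\text{ for some }t\in[0,1]. \tag{12}$$

Suppose first that $z$ takes finitely many values. Enclose the vector of these values in a small box with rational vertices. This gives a convex combination $z=\sum_i\lambda_iz_i$ with $\lambda_i>0$, where each $z_i$ is a rational-valued function of $z$ and $\|z_i-z\|\le\gamma$. Each $\lambda_iz_i$ takes values in a lattice. By (12), Lemma 1 allows these terms to be added one after another.

In the general case, one step must remove the non-lattice part of $z$. For this we use dithering (Schuchman, 1964). Let $h\le\gamma/4$, let $U$ be new, and let $\xi$ be the fractional part of $z/h-U$. Then $\xi$ is uniform and independent of $(x,v,z)$. Put $w=v+h\lfloor z/(2h)\rfloor$ and

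$$g_i(\xi)=E[m(x,w+c(w)+hU-hi)\mid\xi],\qquad i=0,1.$$

Since $E[M(w)\mid\xi]=0$ and $m$ is strictly increasing, $g_0>0>g_1$. Using one more new uniform variable, let $J=1$ with conditional probability $g_0(\xi)/\{g_0(\xi)-g_1(\xi)\}$, and let $J=0$ otherwise. Define

$$v_1=v+hU,\qquad v_2=w+hU-hJ,\qquad v_3=v_2+h\xi.$$

The step $v\to v_1$ is a link, because $U$ is independent of $(x,y,v)$.

By the choice of $J$, $E[m(x,v_2+c(w))\mid\xi]=0$. Hence $c(v_2)=c(w)$, and (L2) holds for $v_2\to v_3$. Moreover, $\|v_2-w\|\le h$ and $\xi$ is independent of $(x,w)$. So (8) gives (L3) for small $h$, and $v_2\to v_3$ is a link.

The remaining increments $v_2-v_1$ and $v+z-v_3$ take values in $h\mathbb Z$ and are within $2h$ of $z/2$. Their starting points are within $2h$ of $v$ and of $v+z/2$, respectively. By (12) and Lemma 1, $v_1\rightsquigarrow v_2$ and $v_3\rightsquigarrow v+z$. □

**Proof of Proposition 1:** Put $v=-g(x)$ and $z=g(x)-g'(x)$. The variable $z$ is not constant, since $\bar Q(v)<\bar Q(v+z)$. Let $\chi\in\{0,1\}$ be a fair coin generated by a new uniform variable. The function

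$$\Phi(s,t)=\bar Q(v+sz+t\chi)$$

is continuously differentiable, strictly convex, and tends to infinity. Let $o$ be its minimizer. Choose $\sigma>0$ such that $(0,\sigma)\neq o$ and $\Phi(0,\sigma)<\Phi(1,0)$. The step $v\to v+\sigma\chi$ is a link.

For every level $l>\Phi(o)$ and every angle $\phi$, the ray from $o$ in direction $\phi$ contains exactly one point at which $\Phi=l$. The radial derivative there is positive. By the implicit function theorem, this point is a continuously differentiable function of $(l,\phi)$.

Let $l$ and $\phi$ move linearly from their values at $(0,\sigma)$ to their values at $(1,0)$. This gives a continuously differentiable curve $\Gamma$ on $[0,1]$ with

$$\nabla\Phi(\Gamma)^T\Gamma'=\Phi(1,0)-\Phi(0,\sigma)>0.$$

By uniform continuity, for large $k$ and all $i<k$,

$$\nabla\Phi(\Gamma(i/k))^T\{\Gamma((i+1)/k)-\Gamma(i/k)\}>0.$$

By (7), this is the condition $W>0$ for the $i$th side of the inscribed polygon. Lemma 2 now gives $v+\sigma\chi\rightsquigarrow v+z$. If $z$ takes finitely many values, so does the increment along each side, and binary links suffice. □

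**Proof of Theorem 1:** Assume (a), and take the chain of Proposition 1. In the model $(\xi_j,y+v_j)$, the residual at the true slope is $y+v_j$. The residual at the wrong slope $-h_j$ is $y+v_{j+1}-a_j$. Hence $S(y+v_j)<S(y+v_{j+1})$ for every $j$, which proves (b).

Statement (c) follows from (b), because $x$ is bounded and $b_Q(P)$ is a single point. Finally, for $P\in\mathcal M_\eta$, (M2) gives $M(-b^0x)=0$. Then $b_Q(P)=\{b^0\}$ by (7), so (c) implies (a). □

**Proof of Corollary 1:** Fix $\epsilon$ and $B$. Under $H$, let $x=(L,0,\dots,0)^T$ and $y\sim\mathcal N(L^2,1)$. The mixture $(1-\epsilon)P_0+\epsilon H$ belongs to $\mathcal P$. Under it, $Q(y-Lx_1)=O(L^q)$ as $L\to\infty$.

If $\|b\|\le B$, the residual lies in a fixed bounded interval with probability at least $(1-\epsilon)/2$. It exceeds $L^2-BL$ with probability at least $\epsilon/2$. So $Q(y-x^Tb)$ is at least a positive constant times $L^{2q}$, uniformly over such $b$. For large $L$, the classical slope therefore has norm greater than $B$. By Theorem 1(c), (3) fails. □

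**Proof of Theorem 2:** Give each observation its own independent sequence of uniform variables, and apply the construction of Proposition 1 to each. For every $j$, the $n$ copies of $(\xi_j,y+v_j)$ form an independent sample from a fixed member of $\mathcal M_\eta$. By (4), with probability tending to one, $S_n$ is smaller at the vector of copies of $y+v_j$ than at the vector of copies of $y+v_{j+1}$. The number $N$ of steps does not depend on $n$, so the union bound completes the proof. □

**Proof of Theorem 3:** The properties of $T$ imply that $T(u)$ lies in the convex hull of the support of $u$. They also imply $|T(u)-T(u')|\le\|u-u'\|$.

*A contaminated distribution.* Take $\epsilon$ and $B$ from (3), and put $b_1=B+1$. Choose $R>0$ with $|y-b_1x|\le R$ on the support of $P_0$. Under $H_L$, let $x$ be uniform on $[L,2L]$, and let $y-b_1x$ be independent of $x$ and uniform on $[-R,R]$.

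Under $(1-\epsilon)P_0+\epsilon H_L$, let $V$ be the distribution of $y-b_1x$. Let $G_0$ be the residual distribution at a minimizing slope $b_L$, so that $|b_L|\le B$. Since $b_1$ is not a minimizer,

$$S(G_0)<S(V). \tag{13}$$

The distribution $V$ lives on $[-R,R]$ and has density at least $\epsilon/(2R)$ there. If $G$ has density at most $\epsilon/(2R)$, the map $V^{-1}\circ G$ is nondecreasing, has Lipschitz constant at most one, and transforms $G$ into $V$. By monotonicity,

$$S(V)\le S(G)\quad\text{for every }G\text{ with density at most }\epsilon/(2R). \tag{14}$$

*Reduction to one step.* With $\nu$ from (5), choose an integer $\bar k$ so large that

$$\mu=\frac{1-\epsilon}{\nu\bar k}\le\min\{\eta/2,\ \epsilon/8\}.$$

Say that a distribution $G$ has *type* $(k,C)$ if $G=A+Z$ for nonnegative measures such that:

- $A$ has mass $(1-\epsilon)(1-k/\bar k)$, support in $[-C,C]$ and density at most $C$;
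- $Z$ has support in $[-CL,CL]$ and density at most $C/L$.

Since $1\le b_1-b_L\le2B+1$, $G_0$ has type $(0,C_0)$ with $C_0$ independent of $L\geq1$.

*Claim.* For $k<\bar k$ and any $C$, there is a $C'$ such that the following holds for all large $L$. Every $G$ of type $(k,C)$ is the distribution of $y$ in a grouped model satisfying (ii), in which $y-bx$ has type $(k+1,C')$ for all $b\in[1/2,3/2]$.

Suppose that the theorem were false. Then each of these models violates (i). Starting from $G_0$, we obtain distributions $G_k$ of type $(k,C_k)$ with $S(G_{k+1})\le S(G_k)$, where the $C_k$ do not depend on $L$. The last one, $G_{\bar k}$, has density at most $C_{\bar k}/L$. For large $L$, (13) and (14) give

$$S(V)\le S(G_{\bar k})\le S(G_0)<S(V),$$

a contradiction. It remains to prove the claim. Constants implied below do not depend on $L$, $G$ or $b$.

*Mixed groups.* Put $c=\epsilon/(4C)$. The mass of $Z$ is at least $\epsilon$, and $Z([-cL,cL])\le\epsilon/2$. We may assume that $Z([cL,CL])\ge\epsilon/4$. Otherwise we reflect $x$ and $y$ and use the location parameter $-T(-u)$.

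Let $A^\circ$ be $A$ normalized to mass one, and let $Z^\circ$ be the normalized restriction of $Z$ to $[cL,CL]$. Then $Z^\circ\le(4/\epsilon)Z$, and the density of $Z^\circ$ is at most $1/(cL)$. Its quantile function $\zeta$ therefore satisfies, for $s<s'$,

$$\zeta(s')\ge\zeta(s)+cL(s'-s)\ge\{1+(c/C)(s'-s)\}\,\zeta(s). \tag{15}$$

Let $J=\lceil L\rceil$ and choose $s_j\in\big(\frac{j-1}{2J},\frac j{2J}\big)$ for $j=1,\dots,J$. Let $Z_j$ be the distribution of $\zeta(s_j+U/2)$ with $U$ uniform, so that $Z_j\le2Z^\circ$. Form $J$ groups, each of weight $\mu/J$, with

$$F_j=\nu A^\circ+(1-\nu)Z_j,\qquad x_j=T(F_j).$$

Together they use the part $\mu\nu A^\circ\le A$ of $A$, whose mass is $(1-\epsilon)/\bar k$. They also use a part of $Z$, since $2\mu Z^\circ\le Z$.

Put $x_j^\circ=T(\nu\delta_0+(1-\nu)Z_j)$ and $t=T(\nu\delta_0+(1-\nu)\delta_1)>0$. Then $|x_j-x_j^\circ|\le C$ and $x_j^\circ\ge tcL$. By (15) and the monotonicity and scale equivariance of $T$, for $i<j$,

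$$x_j^\circ-x_i^\circ\ge(c/C)(s_j-s_i)\,x_i^\circ\ge\frac{tc^2}{4C}\,(j-i-1).$$

Consequently, any interval of length $4C$ contains only $O(1)$ of the points $x_j$.

For $b\in[1/2,3/2]$, the $A^\circ$-components of these groups contribute to the density of $y-bx$ at a point $r$ at most

$$(C/J)\,\#\{j:|r+bx_j|\le C\}=O(1/L).$$

The $Z_j$-components also contribute $O(1/L)$, because each $Z_j$ has density at most $2/(cL)$. All these residuals lie in $[-3CL,3CL]$.

*Narrow groups.* Put $w=\eta/(24C)$. Cut the unused part of $A$ into its restrictions to $O(1)$ intervals of length at most $w$. Cut the unused part of $Z$ in the same way, using $O(1)$ intervals of length at most $wL$. Each piece of positive mass becomes a group, whose design point is the value of $T$ at the normalized piece. The distribution of $y$ is now exactly $G$.

Passing to $y-bx$ translates each of these $O(1)$ pieces. The pieces of $A$ yield a measure of mass $(1-\epsilon)(1-(k+1)/\bar k)$, supported in $[-3C,3C]$, with density $O(1)$. The pieces of $Z$ yield a measure supported in $[-3CL,3CL]$ with density $O(1/L)$. Adding the mixed groups to the latter shows that $y-bx$ has type $(k+1,C')$.

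*Property (ii).* Let $|b-1|>1/2$, and suppose that $0<F_j(a+bx_j)<1$ for a piece of $A$. Then $a+bx_j$ and $x_j$ lie in the same interval of length at most $w$, so $|a+(b-1)x_j|\le w$. All such $x_j$ lie in an interval of length $4w$, and the corresponding pieces lie in one of length $6w$. Their total weight is at most $6wC=\eta/4$.

The same argument, with $wL$ and $C/L$ in place of $w$ and $C$, gives the bound $\eta/4$ for the pieces of $Z$. The mixed groups have total weight $\mu\le\eta/2$. This proves (ii) and the claim.

*Unique quantiles.* Let $T$ be the $\tau$th quantile, and take $\nu<\min\{\tau,1-\tau\}$. A quantile fails to be unique only at a jump of the quantile function, and there are countably many jumps. When $cL>C$, a mixed group has $x_j=\zeta\big(s_j+\frac{\tau-\nu}{2(1-\nu)}\big)$, so all but countably many choices of $s_j$ give uniqueness. Split each narrow group once more, at its own quantile level $s$. The two new $\tau$th quantiles sit at levels $\tau s$ and $s+\tau(1-s)$ of the old group, and both are unique for all but countably many $s$. This only doubles the number of pieces, so the argument above is unaffected. □
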